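\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textit{Proof:}}{\hfill$\square$\medskip}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\pw}{\operatorname{pow}_2}

\begin{document}

\title{Decentralized Multi-Player Learning in Episodic Markov Decision Processes without Common Knowledge of the State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $M$ players who learn an episodic tabular Markov decision process (MDP) with hidden actions, private rewards and no communication, and who cannot be sure that they see the same state. In $C$ episodes an adversary may show each player different false states and rewards, and may override actions and transitions. When a bound on $C$ is known, our algorithm \texttt{mV-resync} has regret $\tilde O(\sqrt{H^4SA_{\text{joint}}T}+H^4SA_{\text{joint}}C)$ using only private randomness. Here $H$ is the horizon, $S$ and $A_{\text{joint}}$ count states and joint actions, and $T=KH$ for $K$ episodes. Up to logarithms and powers of $H$, this is optimal even for a centralized learner. When $C$ is unknown and the adversary selects episodes before they start, \texttt{mV-resync-ladder} attains the same rate using a secret random schedule agreed in advance. Random sensor errors of unknown rate need no secret. Against an adaptive adversary, however, a secret is necessary: without one, any protocol with fault-free regret $R$ can be driven to regret $K/4-R$ by $32R$ faults in expectation. Information asymmetry thus preserves the centralized cost of tolerating faults, but destroys the centralized ability to adapt to them.
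\end{abstract}

\begin{IEEEkeywords}
multi-player reinforcement learning, information asymmetry, adversarial corruption, common knowledge, regret bounds
\end{IEEEkeywords}

\section{Introduction}

Robots or transmitters that cooperate without a controller read their surroundings through separate instruments, and those instruments sometimes disagree. A learning protocol for such a team should survive the disagreement.

Chang et al.\ \cite{chang2021} classified cooperative bandit problems by whether actions and rewards are shared. Xu, Bi and Chang \cite{xu2026} carried this classification to episodic MDPs. They give regret $\tilde O(\sqrt{H^4SA_{\text{joint}}T})$ when one of the two is shared, and state a $T^{2/3}$ bound when neither is. In all their models the state is common knowledge, and their algorithms depend on it: each player works out the intended joint action from visit counts that must be identical across the team. One misread state breaks this invariant, and nobody is told that it has broken.

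For a single agent, the cost of $C$ corrupted episodes is understood. The regret is $\mathrm{poly}(H)\,\tilde O(\sqrt{SAK}+SAC)$ up to a lower-order term, whether $C$ is known \cite{wu2021} or not \cite{wei2022}. A team faces a further danger, since a fault can leave its members pursuing different joint policies long after the fault has ended. We ask whether the centralized guarantee survives when \emph{no} observation is reliably shared.

Our approach is to use \emph{lost reward as a clock}. Each player adds up how far its observations fall short of an optimistic value, and redraws its own action when the total passes certain marks. The players' totals differ, but only by a controlled amount. A harmful disagreement advances all the clocks past the disputed mark, and so ends itself. No player ever needs to know the joint action.

\paragraph{Our Contributions}
\begin{itemize}
\item For Problem D (a known bound on the number of faults), \texttt{mV-resync} has regret $\tilde O(\sqrt{H^4SA_{\text{joint}}T}+H^4SA_{\text{joint}}C)$ against an adversary who sees the players' memories and can intervene in mid-episode (Theorem~\ref{thm:D}).
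\item For Problem E (an unknown number of faults), \texttt{mV-resync-ladder} has the same rate with a secret schedule. A fixed public schedule suffices for random faults (Theorem~\ref{thm:E}).
\item Without a shared secret, no protocol has regret $\tilde O(\sqrt K+C)$ in Problem E, already for two players with two actions each (Theorem~\ref{thm:lower}). A centralized learner does attain this rate.
\end{itemize}

\paragraph{Role of $C$.} The cost of faults is additive. On the order of $\sqrt{K/(H^3SA_{\text{joint}})}$ faults can occur before our bound exceeds the one in \cite{xu2026} for common rewards and perfectly observed states. The regret stays sublinear for $C\le K^{1-\delta}$, for every fixed $\delta>0$.

\paragraph{Organization.} Section~\ref{sec:pre} defines the problems, and Sections~\ref{sec:D} and~\ref{sec:E} give the algorithms and theorems. Section~\ref{sec:aux} states the lemmas. Earlier work is discussed in Section~\ref{sec:related}, and the Appendix contains complete proofs.

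\section{Preliminaries}\label{sec:pre}

\subsection{Multi-Player Episodic MDP Model}

There are $S$ states, $H$ steps per episode and a fixed initial state $s_0$. Player $i$ has action set $\mathcal A_i$. We write $\mathcal A=\prod_{i=1}^M\mathcal A_i$ and $A=A_{\text{joint}}=|\mathcal A|$.

At step $h$ of episode $k$ the system is in a true state $x_h^k$. Each player is shown a state and chooses an action, and a joint action $\bm a_h^k$ is executed. Given everything so far, nature draws a successor $y_h^k\sim\mathbb P_h(\cdot\mid x_h^k,\bm a_h^k)$ and rewards $r_h^{i,k}\in[0,1]$, one per player, each of mean $r_h(x_h^k,\bm a_h^k)$. The rewards may be independent across players or arbitrarily correlated. Each player is then shown a reward, and the system moves to a state $x_{h+1}^k$. The players know neither $\mathbb P$ nor $r$. They observe nothing else and cannot communicate.

\begin{definition}[Faults]
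Episode $k$ is \emph{clean} if $x_1^k=s_0$ and, at every step, every player $i$ is shown $x_h^k$ and $r_h^{i,k}$, the chosen actions are executed, and $x_{h+1}^k=y_h^k$. Otherwise it is \emph{faulty}. In a faulty episode an adversary may choose the true states, the executed actions, and the states and rewards (in $[0,1]$) shown to each player.
\end{definition}

The adversary knows the MDP and the whole past, including the players' tables. It cannot write to these tables or foresee coin tosses.

\subsection{Value Functions and Regret}

Let $V_h^\pi$ be the value function of a joint policy $\pi$ in the fault-free MDP. The optimal values satisfy
\[
Q_h^*=r_h+\mathbb P_hV_{h+1}^*,\qquad V_h^*(x)=\max_{\bm a}Q_h^*(x,\bm a),
\]
with $V^*_{H+1}=0$. If $\pi_k$ combines the policies that the players use in episode $k$, the regret is
\[
R_T=\sum_{k=1}^K\big[V_1^*(s_0)-V_1^{\pi_k}(s_0)\big].
\]
The benchmark is therefore a central controller with perfect observations.

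\subsection{Information Asymmetry Models}

Without faults, this model contains Problems A (common rewards) and C (independent rewards) of \cite{xu2026}. We add two problems to their list.

\paragraph{Problem D: Asymmetry in States, Actions and Rewards}
At most $C$ episodes are faulty, and the players know the bound $C$. The adversary may decide to intervene at any moment, even after seeing nature's draws.

\paragraph{Problem E: Unknown Number of Faults}
The adversary may interfere only with episodes that it has \emph{selected} before they start, on the basis of the past. This is the timing used in \cite{wei2022}. The number $C$ of selected episodes may be random, and the players know no bound on it. We speak of \emph{random faults of rate $\nu$} if each episode is selected with conditional probability at most $\nu$.

\section{Main Results}\label{sec:D}

\subsection{Problem D: Asymmetry in States, Actions and Rewards}

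Fix $p\in(0,1)$ and a sufficiently large absolute constant $c$. Set
\begin{gather*}
\iota=3\log\frac{10MSHK}{p},\qquad
\epsilon=\min\Big\{\frac1{12},\sqrt{\frac{H^3SA\iota^3}{K}}\Big\},\\
\Delta=cH^2\iota\,(1/\epsilon+C),\qquad B=24\Delta,\\
q=\lceil A\iota\rceil,\qquad \Gamma=128qB,\qquad L=12\Gamma .
\end{gather*}
Here $\Delta$ is the scale of the disagreement between clocks, $B$ is the distance between marks, and $\Gamma$ covers the cost of one search through the joint actions. The learning rate and bonus are
\[
\alpha_n=\frac1{L+n/(2H)},\qquad b_n=\epsilon+\alpha_n\Gamma\le\frac16 .
\]
Cut the positive integers into consecutive \emph{blocks} $I_1,I_2,\dots$, each as short as possible subject to $\sum_{n\in I_g}b_n\ge20B$. Then
\begin{equation}\label{eq:block}
\sum_{n\in I_g}b_n\le21B,\quad |I_g|\le\frac{504\Delta}{\epsilon},\quad\sum_{n\in I_g}\alpha_n\le\frac16 .
\end{equation}
Let $\pw(j)$ denote the largest power of two dividing $j$.

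\begin{algorithm}[t]
\caption{\texttt{mV-resync} (for each player $i$)}\label{alg:D}
\begin{algorithmic}[1]
\STATE For all $(h,x)$, set $V_h(x)\leftarrow2(H-h+1)$, $W_h(x)\leftarrow b_0/H$, and $\pi_h(x)\in\mathcal A_i$ arbitrarily. Give each $(h,x)$ its own counters $N=D=U=J=0$. Let $V_{H+1}=W_{H+1}=0$.
\FOR{episode $k=1,\dots,K$}
\STATE Play the episode, applying $\pi$ to the states shown.
\FOR{$h=1,\dots,H$}
\STATE Let $x,r,x'$ be the state, reward and next state shown at step $h$. Use the counters of $(h,x)$.
\STATE $N\leftarrow N+1$; $n\leftarrow N$.\label{l:first}
\STATE $u\leftarrow b_n+W_h(x)+W_{h+1}(x')$.
\STATE $s\leftarrow V_h(x)-r-V_{h+1}(x')-u$.
\STATE $V_h(x)\leftarrow V_h(x)-\alpha_n(s-u)$.
\STATE $W_h(x)\leftarrow(1-\alpha_n)W_h(x)+\alpha_n[W_{h+1}(x')+b_n/H]$.\label{l:last}
\STATE $D\leftarrow D+s$; $U\leftarrow U+u$.
\IF{$D\ge(J+1)B$}
\STATE $J\leftarrow J+1$ (the player \emph{reaches mark} $J$).
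\STATE If $J$ is even and $U\le\Gamma\pw(J)$, redraw $\pi_h(x)$ uniformly from $\mathcal A_i$.
\ENDIF
\IF{$n$ is the last element of a block}
\STATE If $J$ is odd, redraw $\pi_h(x)$ uniformly from $\mathcal A_i$.
\STATE $D,U,J\leftarrow0$.
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:D}, $V_h(x)$ moves toward the optimistic target $r+V_{h+1}(x')+2u$. Induction gives
\begin{equation}\label{eq:range}
\begin{gathered}
0\le W_h\le\frac{H-h+1}{6H},\qquad 0\le u\le\frac12,\\
0\le V_h\le2(H-h+1),\qquad |s|\le2H .
\end{gathered}
\end{equation}
Since $2H<B$, the counter $J$ equals the running maximum of $D/B$ in the current block, rounded down.

\paragraph{Resynchronization.}
When all players pass an even mark, their independent draws form a uniform joint action. If that action is optimal and $V_h(x)$ is not too high, the clocks stop advancing. Three features keep this search coherent.
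\begin{itemize}
\item Private noise makes the clocks drift apart, so they are reset after every block.
\item A reset could fall after some players have passed an even mark and before the others have. The latter then have odd $J$, and they complete the change at the reset.
\item Players may disagree substantially about the values of rarely visited states. The width $W$ measures this. When its total $U$ is large, the players use only a sparse set of marks.
\end{itemize}

\begin{theorem}\label{thm:D}
In Problem D, with probability at least $1-p$, \texttt{mV-resync} has regret
\[
R_T=O\Big(\sqrt{H^4SA_{\text{joint}}\,T\,\iota^3}+H^4SA_{\text{joint}}\,C\,\iota^3\Big).
\]
\end{theorem}

\begin{remark}\label{rem:opt}
Up to logarithms and powers of $H$, both terms are necessary for a centralized learner. For the first, see the $\Omega(\sqrt{H^2SAT})$ bound of \cite{jin2018}. For the second we recall the standard argument (cf.\ \cite{wu2021}). Let $A\ge2$, $SA\ge4$ and $H\ge1+\lceil\log_AS\rceil$. Take deterministic transitions that make all $S$ states reachable at step $H$, and put $K'=\min\{K,\lfloor SAC/2\rfloor\}$. If every reward shown is zero, some last-step pair $(x,\bm a)$ is played at most $K'/(SA)$ times in expectation in the first $K'$ episodes. With probability at least $1/2$ it is played at most $\min\{C,K'/2\}$ times. Give only this pair reward $1$, and hide the reward the first $C$ times. Then $R_T\ge K'/2$ with probability at least $1/2$.
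\end{remark}

\section{Problem E: Unknown Number of Faults}\label{sec:E}

\subsection{Algorithm: \texttt{mV-resync-ladder}}

Following \cite{lykouris2018,wei2022}, we run copy $j$ of the base algorithm on a $2^{-j}$ fraction of the episodes, so that it sees about that fraction of the faults. A centralized learner discards a copy when a test fails. Our players cannot agree on the outcome of a test. Instead, each one estimates the team's regret and climbs to a more robust copy as its estimate grows. The thresholds are spaced so that every player reaches the right copy before any player passes it.

Let $\Lambda=\lceil\log_2K\rceil+2$, and compute $\iota$ and $\epsilon$ with $p/(2\Lambda)$ in place of $p$. For a large absolute constant $c'$, put
\[
C_0=\lceil1/\epsilon+2\iota+4\rceil,\quad R_0=c'H^4SA\iota^3C_0,\quad R_1=\Lambda R_0 .
\]
The players agree beforehand on one of two schedules $(z_k)$.
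\begin{itemize}
\item \emph{Secret schedule.} The $z_k$ are independent, with $\Pr(z_k=j)=2^{-j}$ for $1\le j\le\Lambda$ and $z_k=0$ otherwise. The adversary learns $z_k$ only after deciding whether to select episode $k$.
\item \emph{Public schedule.} $z_k=1+\log_2\pw(k)$.
\end{itemize}

\begin{algorithm}[t]
\caption{\texttt{mV-resync-ladder} (for each player $i$)}\label{alg:E}
\begin{algorithmic}[1]
\STATE Start copies $1,\dots,\Lambda$ of Algorithm~\ref{alg:D}, with inputs $K$, $C_0$, $p/(2\Lambda)$ and independent coins.
\STATE Set the \emph{rung} $m\leftarrow1$ and $Y,Y_0,\dots,Y_\Lambda\leftarrow0$.
\FOR{episode $k=1,\dots,K$}
\STATE Play the current policy of copy $\max\{z_k,m\}$.
\STATE If $z_k\ge m$, update copy $z_k$ with this episode.
\STATE Add the sum of the rewards shown to $Y$ and to $Y_{z_k}$.
\STATE $X\leftarrow\max_{1\le j\le\Lambda}2^j(Y_j-R_1)-Y$.
\STATE While $m<\Lambda$ and $X>20\cdot2^mR_1$, set $m\leftarrow m+1$.
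\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:E}
In Problem E, with probability at least $1-p$, \texttt{mV-resync-ladder} with the secret schedule has regret
\[
R_T=\tilde O\Big(\sqrt{H^4SA_{\text{joint}}\,T}+H^4SA_{\text{joint}}\,C\Big).
\]
Under random faults of unknown rate $\nu$, the public schedule gives the same bound with $\nu K$ in place of $C$.
\end{theorem}

\subsection{A Shared Secret Is Necessary}

A single learner can draw the secret schedule privately. A team cannot replace it by private coins.

\begin{theorem}\label{thm:lower}
Let $S=H=1$, $M=2$ and $\mathcal A_1=\mathcal A_2=\{0,1\}$, with independent Bernoulli rewards. There are two instances $\mu,\mu'$ with the following property. Take any protocol in which the players use independent private randomness, and let $R$ be its expected regret on $\mu$ without faults. Then on $\mu'$ some adversary in Problem E achieves
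\[
\mathbb E\,C\le32R,\qquad\mathbb E\,R_T\ge K/4-R .
\]
\end{theorem}

\begin{remark}
A guarantee $\mathbb ER_T\le f_0+f_1\mathbb EC$ therefore requires $2f_0+32f_0f_1\ge K/4$. In particular, $f_0=\tilde O(\sqrt K)$ forces $f_1=\tilde\Omega(\sqrt K)$. Shared randomness that the adversary also knows does not help, since we can condition on it.
\end{remark}

\section{Auxiliary Results and Proof Sketches}\label{sec:aux}

This section concerns Problem D. A superscript $i$ marks the variables of player $i$, and a superscript $k$ marks a table at the start of episode $k$.

\begin{definition}[Reference Tables]
Run lines \ref{l:first}--\ref{l:last} of Algorithm~\ref{alg:D}, in every episode, on the data $(x_h^k,r_h(x_h^k,\bm a_h^k),y_h^k)$. Call the resulting variables $\bar N,\bar V,\bar W,\bar u,\bar s$. Using $r_h^{i,k}$ in place of the mean reward gives variables $\tilde V^i,\tilde s^i$, with the same $\bar N,\bar W,\bar u$.
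\end{definition}

These tables exist only in the analysis. A \emph{visit} to $(h,x)$ means an episode with $x_h^k=x$, and visits are numbered by $\bar N$. We write $\cl{\cdot}$ for a sum over the clean episodes, with tables evaluated at the true state. Thus $\cl{F_h}=\sum_{k\text{ clean}}F_h^k(x_h^k)$.

\subsection{Recursion and the Effect of Faults}

\begin{lemma}[Summation]\label{lem:sum}
Let $F_h^k$ be tables with values in $[0,\rho]$ and $F_{H+1}^k=0$. Write $\bar\alpha(x)=\alpha_{\bar N_h^k(x)+1}$. Suppose that in a clean episode only the entry $x=x_h^k$ of $F_h$ changes, and
\[
F_h^{k+1}(x)\le(1-\bar\alpha(x))F_h^k(x)+\bar\alpha(x)\big[F_{h+1}^k(x_{h+1}^k)+w_h^k\big]
\]
for real numbers $w_h^k$. Suppose that in a faulty episode at most two entries $x$ of $F_h$ change, each by at most $3\rho\bar\alpha(x)$. Then
\[
\cl{F_h}\le\sum_{j=h}^H\gamma_{j-h}\big(\cl{w_j}+L\|F_j^1\|_1+7\rho C\big),
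\]
where $\gamma_j=(1-\frac1{2H})^{-j-1}\in[1,2]$.
\end{lemma}

\begin{lemma}[Stability]\label{lem:stab}
For all $i$ and $h$,
\[
\cl{|s_h^i-\tilde s_h^i|}+\cl{|u_h^i-\bar u_h|}=O(H^2C\iota),
\]
with a constant that does not depend on $c$.
\end{lemma}

\subsection{Concentration and Random Draws}\label{sec:good}

For each $(h,x)$ fix an optimal joint action $\bm a^*$. We represent the redraws at $(h,x)$ by independent uniform \emph{cards} in $\mathcal A$, indexed by $(g,j)$ with $j\ge2$ even. A player who redraws at mark $j$ of its block $g$, or who ends that block with $J=j-1$, takes its own component of card $(g,j)$. No player uses a card twice, so the law of the algorithm is unchanged.

Card $(g,j)$ is \emph{opened} in the first episode in which some player reaches mark $j$ of block $g$ or ends that block with $J=j-1$. It is \emph{fresh} if some player reaches mark $j$ in that episode. Define the martingale differences
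\begin{align*}
\xi_h^{i,k}&=r_h^{i,k}-r_h(x_h^k,\bm a_h^k),\\
\zeta_h^k&=[\mathbb P_hV_{h+1}^*](x_h^k,\bm a_h^k)-V_{h+1}^*(y_h^k),
\end{align*}
and define $\eta_h^k$ like $\zeta_h^k$, with $V^*_{h+1}-V^{\pi_k}_{h+1}$ in place of $V^*_{h+1}$. Let $\alpha_n^j=\alpha_j\prod_{l=j+1}^n(1-\alpha_l)$.

\begin{lemma}[Good Event]\label{lem:good}
With probability at least $1-p$, the following hold for all $i,h,x$.
\begin{enumerate}
\item[(a)] Over any $m$ consecutive visits to $(h,x)$, $|\sum\xi^i|\le\sqrt{m\iota}$ and $|\sum\zeta|\le H\sqrt{m\iota}$. Over the first $n$ visits, $|\sum_j\alpha_n^j\xi_j^i|\le\sqrt{\alpha_n\iota}$.
\item[(b)] $|\sum_k\zeta_h^k|$ and $|\sum_k\eta_h^k|$ are at most $H\sqrt{K\iota}$.
\item[(c)] For $g\le K$, $0\le\ell\le K$ and $1\le e\le3K$, one of the cards $(g,e'2^{\ell+1})$ with $e\le e'<e+q$ equals $\bm a^*$.
\item[(d)] Any $q$ fresh cards that are consecutive in the lexicographic order of $(g,j)$ include $\bm a^*$.
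\end{enumerate}
\end{lemma}

The remaining lemmas hold on this event.

\subsection{Interval Width and Clock Agreement}

\begin{lemma}[Interval Width]\label{lem:width}
At all times,
\[
|\tilde V_h^i(x)-\bar V_h(x)|\le\frac{\epsilon}{5000}+\frac\Delta\Gamma\,\bar W_h(x).
\]
\end{lemma}

Fix $(h,x)$ and a block $g$. Let $D_g^i$ and $U_g^i$ be the sums of $s^i$ and $u^i$ over player $i$'s updates at $(h,x)$ so far whose count lies in $I_g$. They are zero before that player starts the block and constant after it finishes. Let $R_g^i\ge0$ be the running maximum of $D_g^i$. Define $\bar D_g,\bar U_g,\bar R_g$ in the same way from the reference tables.

\begin{lemma}[Clock Agreement]\label{lem:clock}
After every episode,
\[
|U_g^i-\bar U_g|\le\Delta,\qquad|R_g^i-\bar R_g|\le\Delta\,(1+\bar U_g/\Gamma).
\]
\end{lemma}

\subsection{Optimism}

\begin{lemma}[Optimism]\label{lem:opt}
$\bar V_h^k(x)\ge V_h^*(x)$ for all $h,x,k$.
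\end{lemma}

This is the main step, because the value update contains no maximum over actions. Whenever $\bar V_h(x)$ comes close to $V_h^*(x)$, Lemma~\ref{lem:clock} lets us show that the team finds $\bm a^*$, and keeps it, before the accumulated shortfall exhausts the bonus. Given optimism, Lemma~\ref{lem:sum} bounds the regret by the sum of the bonuses, which yields Theorem~\ref{thm:D}.

\section{Comparison of Approaches}

The algorithms of \cite{xu2026} maintain an exact invariant: equal Q-tables in Problem A, equal candidate sets in Problem B, and equal counts in Problem C. Algorithm~\ref{alg:D} maintains only the inequalities of Lemma~\ref{lem:clock}. Counts, values and block boundaries may all differ between players for the rest of the run. Algorithm~\ref{alg:E} applies the same principle to whole algorithms, with total regret as the clock. Theorem~\ref{thm:lower} marks the limit of the principle. A clock records only losses that a player can detect, and without a secret the adversary can cheaply hide a better joint action from each player separately.

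\section{Discussion}

\subsection{Noisy Sensors}

Suppose each player misreads each state with probability at most $\nu_0$. Drawing the possible error positions before each episode gives random faults of rate $MH\nu_0$. By Theorem~\ref{thm:E}, players who do not know $\nu_0$ and share no randomness have regret $\tilde O(\sqrt{H^4SAT}+H^4SAM\nu_0T)$.

\subsection{What the Players Must Agree On}

The bounds involve $M$ only through $A_{\text{joint}}$ and a logarithm. The players need the numerical parameters, but no identities, no ordering of joint actions, and no common names for states. Each may therefore use its own state estimator, whose mistakes count as faults. Algorithm~\ref{alg:D} stores $O(SH)$ numbers per player.

\subsection{When the Bounds Are Informative}

We have not optimized the constants, which are large, or the powers of $H$. The bounds require the fraction of faulty episodes to be below about $1/(H^3SA)$. Remark~\ref{rem:opt} shows that the factor $SA$ is unavoidable in Problem D. We do not claim this for Problem E.

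\section{Related Work}\label{sec:related}

\paragraph{Multi-Player Bandits and MDPs.}
The asymmetry models come from \cite{chang2021,chang2023}, and \cite{xu2026} is the closest work. Kao et al.\ \cite{kao2022} obtain square-root regret when followers observe the leader's action. Yongacoglu et al.\ \cite{yong2022} prove asymptotic team optimality with hidden actions and a perfectly observed state, and name partial observation as an open direction. In the collision model, Bubeck et al.\ \cite{bubeck2020} show that adaptive rewards force linear regret without shared randomness, while Gan \cite{gan2026} obtains square-root regret against oblivious rewards.

\paragraph{Corruption-Robust Learning.}
The single-agent theory for MDPs is developed in \cite{lykouris2021,wu2021,wei2022}. Algorithm~\ref{alg:E} takes subsampling, and the imitation of a more robust copy, from \cite{lykouris2018}. It takes the comparison of rescaled returns from \cite{wei2022}. Its new element is that the players need not agree on when a copy is discarded. Corrupted cooperative bandits in which agents exchange messages are studied in \cite{shi2026}. The attack in Theorem~\ref{thm:lower} is in the spirit of Maurer's simulation argument against unauthenticated key agreement \cite{maurer1997}.

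\paragraph{Game-Theoretic Learning.}
Keeping an action while satisfied and randomizing otherwise is the idea of aspiration learning \cite{chasparis2013,yong2022}. Combining a state-value update with a separate action rule at each state is the architecture of V-learning \cite{jin2021}, which targets equilibria. Our learning rate is a shifted form of the one in \cite{jin2018}.

\section{Conclusion}

A team can learn its optimal policy with no reliably shared observation, at the centralized cost in $S$, $A_{\text{joint}}$, $K$ and $C$. Adapting to an unknown $C$ against an adaptive adversary is possible with a shared secret and impossible without one. It remains open how short the secret can be, whether it is needed when the faulty episodes are fixed in advance, and whether the factor $A_{\text{joint}}$ can be removed from the cost of random faults.

\appendices

\section{Proof of Lemma~\ref{lem:sum} (Summation)}

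\begin{proof}
Let $\Phi^k=\sum_xF_h^k(x)/\alpha_{\bar N_h^k(x)}\ge0$, so that $\Phi^1=L\|F_h^1\|_1$. Since $1/\alpha_n-1/\alpha_{n-1}=1/(2H)$, a clean episode gives
\[
\Phi^{k+1}-\Phi^k\le-\big(1-\tfrac1{2H}\big)F_h^k(x_h^k)+F_{h+1}^k(x_{h+1}^k)+w_h^k .
\]
A faulty episode increases $\Phi$ by at most $6\rho$ through the entries and $\rho/(2H)$ through the count. Summing over $k$,
\[
\big(1-\tfrac1{2H}\big)\cl{F_h}\le\cl{F_{h+1}}+\cl{w_h}+L\|F_h^1\|_1+7\rho C .
\]
Iterate over $h$, and note that $(1-\frac1{2H})^H\ge\frac12$.
\end{proof}

\section{Proof of Lemma~\ref{lem:stab} (Stability)}

\begin{proof}
Let $C_h(x)$ count the faulty episodes in which $x$ is the true state, or the state shown to player $i$, at step $h$. Then
\[
|N_h^i(x)-\bar N_h(x)|\le C_h(x)\le C,\qquad\sum_xC_h(x)\le2C .
\]
Since $L\ge C$, the player's next learning rate $\alpha^i$ at any entry is at most twice the reference rate $\bar\alpha$. At a clean visit to $(h,x)$, put $\theta=\bar\alpha C_h(x)/H$. Then
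\[
|\alpha^i-\bar\alpha|\le\frac{\alpha^i\bar\alpha C_h(x)}{2H}\le\bar\alpha\theta ,
\]
and the two bonuses differ by at most $\Gamma\bar\alpha\theta\le\theta$. As $\sum_{n=1}^K\alpha_n\le2H\iota$, we have $\cl{\theta_h}\le4C\iota$.

Apply Lemma~\ref{lem:sum} to $F=|W^i-\bar W|$ with $\rho=1$ and $w=2\theta$. One $\theta$ accounts for the bonuses and one for the learning rates. In a faulty episode each of the two tables changes in one entry per step, by at most $\rho$ times its learning rate, so the hypothesis on faulty episodes holds. This gives $\cl{|W_h^i-\bar W_h|}=O(HC\iota)$, and hence $\cl{|u_h^i-\bar u_h|}=O(HC\iota)$.

Next apply the lemma to $F=|V^i-\tilde V^i|$ with $\rho=2H$ and $w=2H\theta+2|u^i-\bar u|$. This gives $\cl{|V_h^i-\tilde V_h^i|}=O(H^2C\iota)$. The bound for $s$ follows from its definition.
\end{proof}

\section{Proof of Lemma~\ref{lem:good} (Good Event)}

\begin{proof}
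Since $\alpha_{n-1}(1-\alpha_n)\le\alpha_n$, we have $\alpha_n^j\le\alpha_n$. Also $\sum_j\alpha_n^j\le1$, so $\sum_j(\alpha_n^j)^2\le\alpha_n$. Whether an episode visits $(h,x)$ is determined before nature's draws at step $h$. By Azuma--Hoeffding, each inequality in (a) and (b) fails with probability at most $2e^{-2\iota}$. Each statement in (c) concerns $q$ fixed cards, and fails with probability $(1-1/A)^q\le e^{-\iota}$.

For (d), we first check that fresh cards are opened in lexicographic order. Within a block, a player who reaches a mark has reached all lower marks in earlier episodes. A player who reaches mark $2$ of block $g$ has made at least $B/H>C+1$ updates in that block. The counts of two players differ by at most $C$, so every player has by then finished all earlier blocks.

Nothing depends on a card before it is opened, and whether it is fresh is decided before it is read. We may thus generate each card at its opening. The fresh cards then form an initial segment, of length at most $K$, of an independent uniform sequence. Each window of $q$ terms misses $\bm a^*$ with probability at most $e^{-\iota}$.

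The total failure probability is at most $20MSHK^3e^{-\iota}\le p$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:width} and~\ref{lem:clock}}

\begin{proof}
For Lemma~\ref{lem:width}, we use backward induction on $h$, with the first term sharpened to $\epsilon(H-h+1)/(5000H)$. A prime and index $j$ will denote the step-$(h+1)$ entry used at the $j$-th visit. After $n$ visits,
\begin{align*}
(\tilde V_h^i-\bar V_h)(x)&=\sum_{j=1}^n\alpha_n^j\big[\xi_j^i+(\tilde V^i-\bar V)'_j\big],\\
\bar W_h(x)&\ge\frac{b_n}{H}+\sum_{j=1}^n\alpha_n^j\bar W'_j .
\end{align*}
The second line holds because $b_n$ decreases and $\bar W_h$ starts at $b_0/H$. By Lemma~\ref{lem:good}(a), the noise term has absolute value at most
\[
\sqrt{\alpha_n\iota}\le\frac{\epsilon}{5000H}+\frac{1250H\iota\alpha_n}{\epsilon}\le\frac\epsilon{5000H}+\frac\Delta\Gamma\cdot\frac{b_n}H .
\]
Adding the inductive bound on the primed terms proves the lemma.

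For Lemma~\ref{lem:clock}, compare $D_g^i$ with the sum of $\tilde s^i$ over the visits so far whose number is in $I_g$. Faulty episodes contribute at most $4HC$ to the difference. In at most $4C$ clean visits, exactly one of the player's count and the true count lies in $I_g$, and these contribute at most $8HC$. The rest contribute $O(H^2C\iota)$ by Lemma~\ref{lem:stab}. The total is at most $\Delta/4$ for large $c$. The same argument bounds $|U_g^i-\bar U_g|$.

By Lemma~\ref{lem:width}, at each visit
\[
|\tilde s^i-\bar s+\xi^i|\le\epsilon/2500+(\Delta/\Gamma)\bar u .
\]
By \eqref{eq:block}, the terms $\epsilon/2500$ sum to at most $\Delta/4$, and $|\sum\xi^i|\le\sqrt{504\Delta\iota/\epsilon}\le\Delta/4$. Hence $|D_g^i-\bar D_g|\le\Delta(1+\bar U_g/\Gamma)$ at all times. Since $\bar U_g$ is nondecreasing, this bound passes to the running maxima.
\end{proof}

\section{Proof of Lemma~\ref{lem:opt} (Optimism)}

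We use backward induction on $h$. Fix $(h,x)$, put $v^*=V_h^*(x)$, and assume that $\bar V_{h+1}\ge V^*_{h+1}$ at all times.

In this appendix, $V_n$ and $W_n$ are the reference entries at $(h,x)$ after visit $n$. The reference quantities used at that visit are $s_n$ and $u_n=b_n+W_{n-1}+W'_n$. We write $\bar D_{g,n}$ and $\bar R_{g,n}$ for the values after visit $n$.

For $n\in I_g$, define
\[
d_n=\bar R_{g,n}-\bar R_{g,n-1},\qquad G_{n-1}=\bar R_{g,n-1}-\bar D_{g,n-1}.
\]
Then $0\le d_n\le2H$ and $0\le G_n\le G_{n-1}+d_n-s_n$. The last inequality is an equality unless $n$ ends a block, in which case $G_n=0$. Put $Z_n=V_n-\alpha_{n+1}G_n\le V_n$. Since $\alpha_{n+1}\le\alpha_n$, the value update gives
\begin{equation}\label{eq:Z}
Z_n\ge Z_{n-1}-\alpha_n(d_n-u_n).
\end{equation}
Call visit $n$ \emph{low} if $Z_{n-1}\le v^*+b_n+W_{n-1}$. If $\bm a^*$ is executed at a low visit, the inductive hypothesis and the Bellman equation give
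\begin{equation}\label{eq:stick}
s_n\le\zeta_n+\alpha_nG_{n-1}.
\end{equation}

Call a visit $n\in I_g$ \emph{regular} if it is clean and every player's count for it lies in $I_g$. Each block has at most $3C$ other visits, and at these $s_n\le2H\le\zeta_n+3H$.

The \emph{level} of block $g$ at a given time is the least $\ell\ge0$ with $\bar U_g\le2^\ell\Gamma$. At level $\ell$, Lemma~\ref{lem:clock} gives
\begin{equation}\label{eq:level}
|R_g^i-\bar R_g|\le E_\ell:=2^{\ell+1}\Delta=2^\ell B/12 .
\end{equation}

\begin{lemma}[An Optimal Card Stops the Clock]\label{lem:trap}
Suppose visits $m+1,\dots,m'$ are low and lie in $I_g$, and block $g$ has level $\ell$ both after visit $m$ and after visit $m'$. Suppose also that one of the following holds.
\begin{enumerate}
\item[(a)] Card $(g,j)$ is $\bm a^*$, where $2^{\ell+1}$ divides $j$ and $jB>\bar R_{g,m}+E_\ell$.
\item[(b)] $\ell=j=0$, $m+1=\min I_g$, and every player who starts block $g$ does so holding its component of $\bm a^*$.
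\end{enumerate}
Then $\bar R_{g,m'}\le jB+4E_\ell$.
\end{lemma}

\begin{proof}
Write $E=E_\ell$ and suppose the conclusion fails. Let $n''\in(m,m']$ be the first index with $\bar D_{g,n''}>jB+4E$. Let $n'\in[m,n'')$ be the last index with $\bar D_{g,n'}\le jB+E$. Before each visit $n$ with $n'+2\le n\le n''$,
\[
jB+E<\bar D_g\le\bar R_g\le jB+4E .
\]
So $G_{n-1}\le3E$, and by \eqref{eq:level} every player has
\[
jB<R_g^i\le jB+5E<(j+2^{\ell-1})B .
\]

We claim that $\bm a^*$ is executed if this visit is regular. In case (b), no player has reached a mark, so the claim holds. In case (a), every player reached mark $j$ after visit $m$, and hence at level $\ell$. It then had $U_g^i\le2^\ell\Gamma+\Delta\le\Gamma\pw(j)$, so it took card $(g,j)$. Any later mark $j'$ that it has reached satisfies $0<j'-j<2^{\ell-1}$. This forces $\ell\ge2$ and $\pw(j')\le2^{\ell-2}$. But then $U_g^i>2^{\ell-1}\Gamma-\Delta>2^{\ell-2}\Gamma$, so the player did not redraw at $j'$. This proves the claim.

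Now sum \eqref{eq:stick}, allowing $2H$ for visit $n'+1$ and $9HC$ for the visits that are not regular. By \eqref{eq:block} and Lemma~\ref{lem:good}(a),
\begin{align*}
3E&<\bar D_{g,n''}-\bar D_{g,n'}\\
&\le2H+9HC+H\sqrt{504\Delta\iota/\epsilon}+3E/6\\
&\le\Delta+E/2\le E,
\end{align*}
a contradiction.
\end{proof}

\begin{lemma}[Cost of the Search]\label{lem:search}
Suppose visits $\tau+1,\dots,t$ are low, and let $\sigma$ be the first element of the block containing $\tau+1$. Then
\[
\sum_{n=\tau+1}^td_n\le\frac\Gamma4+\frac14\sum_{n=\sigma}^tu_n .
\]
\end{lemma}

\begin{proof}
For each block meeting $(\tau,t]$, let $U_g$ be the sum of $u_n$ over $n\in I_g$ with $n\le t$. Its \emph{cost} is the sum of $d_n$ over $I_g\cap(\tau,t]$.

\emph{Step 1: any block.} Group the visits in $I_g\cap(\tau,t]$ by the level after the visit. Consider a group of level $\ell$ with first visit $m$. Take the first $q$ multiples $j$ of $2^{\ell+1}$ with $jB>\bar R_{g,m}+E_\ell$. Since $\bar R_{g,m}\le KB$, Lemma~\ref{lem:good}(c) shows that one of them carries $\bm a^*$. By Lemma~\ref{lem:trap}(a), the group costs at most
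\[
2H+5E_\ell+q2^{\ell+1}B\le4qB\,2^\ell .
\]
Summing over levels, block $g$ costs at most
\begin{equation}\label{eq:anyblock}
8qB\max\{1,2U_g/\Gamma\}.
\end{equation}

\emph{Step 2: one light block.} Call a block \emph{light} if it is contained in $(\tau,t]$ and $U_g\le\Gamma$. It has level $0$ at all times, so every player redraws at every even mark that it reaches. Below, $\bar R_g$ denotes its final value, which is the cost of the block.

Let $2e$ be the highest even mark reached by any player, with $e=0$ if there is none. If a player ends the block with $J=j-1$, then by \eqref{eq:level} all players have $R_g^i<jB+2E_0$ at all times, and none reaches mark $j+2$. So the cards with even index below $2e$ are fresh. If the block has $f$ fresh cards, then $e\le f+1$, and
\begin{equation}\label{eq:light}
\bar R_g\le(2e+2)B+E_0\le(2f+5)B .
\end{equation}

Suppose a fresh card $(g,j)$ of a light block equals $\bm a^*$. Some player reaches mark $j$, so $\bar R_g\ge jB-E_0$. Lemma~\ref{lem:trap}(a), applied from the start of the block, gives $\bar R_g\le jB+4E_0$. A player who finishes the block therefore has $R_g^i\in[jB-2E_0,jB+5E_0]$, and so $J\in\{j-1,j\}$. In both cases it leaves the block holding its component of $\bm a^*$.

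If the next block is also light, Lemma~\ref{lem:trap}(b) bounds its cost by $4E_0$. Every player's running maximum there is at most $5E_0<B$, so nobody redraws. This repeats for as long as the blocks are light.

\emph{Step 3: a run of light blocks.} In a maximal run of consecutive light blocks, let $g^*$ be the first block with a fresh card equal to $\bm a^*$, or the last block if there is none. By Lemma~\ref{lem:good}(d), the blocks of the run before $g^*$ have fewer than $q$ fresh cards in total. Use \eqref{eq:light} for these blocks, \eqref{eq:anyblock} for $g^*$, and the bound $4E_0$ for the later blocks. The run costs at most $10qB$, plus $5B$ per block. Each light block has $U_g\ge20B$, so $5B\le U_g/4$.

\emph{Step 4: the total.} Call a block \emph{heavy} if $U_g>\Gamma$. Only the first and last blocks can be neither light nor heavy, and such a block costs at most $8qB$. The number of runs is at most one more than the number of heavy blocks. Charge $10qB$ to each heavy block, which by \eqref{eq:anyblock} then accounts for at most $26qB\,U_g/\Gamma$. The total cost is at most
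\[
26qB+\frac{26qB}\Gamma\sum_{\text{heavy}}U_g+\frac14\sum_{\text{light}}U_g .
\]
The lemma follows from $26qB\le\Gamma/4$.
\end{proof}

\begin{proof}
We now complete the inductive step for Lemma~\ref{lem:opt}. Since $Z_0=V_0\ge v^*+1$, the first visit is not low. Fix $t\ge1$, and let $\tau\le t$ be the last visit that is not low. For $\tau\le t'\le t$, Lemma~\ref{lem:search} gives
\[
\sum_{n=\tau}^{t'}(d_n-u_n)\le\Xi:=2H+\frac\Gamma4+\frac14\sum_{n=\sigma}^{\tau-1}u_n ,
\]
where the last sum may be empty. The learning rates decrease, so summation by parts in \eqref{eq:Z} gives $Z_t\ge Z_{\tau-1}-\alpha_\tau\Xi$.

The visits $\sigma,\dots,\tau-1$ lie in one block, over which $\prod(1-\alpha_n)\ge1/2$ by \eqref{eq:block}. The update of $W$ therefore gives $W_{n-1}\le2W_{\tau-1}$ for each of them, and $\sum_{n=\sigma}^{\tau-1}\alpha_nW'_n\le2W_{\tau-1}$. Using \eqref{eq:block} again,
\begin{align*}
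\alpha_\tau\sum_{n=\sigma}^{\tau-1}u_n&\le21B\alpha_\tau+\sum_{n=\sigma}^{\tau-1}\alpha_n(W_{n-1}+W'_n)\\
&\le\alpha_\tau\Gamma+3W_{\tau-1}.
\end{align*}
Hence $\alpha_\tau\Xi\le\alpha_\tau\Gamma+W_{\tau-1}\le b_\tau+W_{\tau-1}$. Since visit $\tau$ is not low, $V_t\ge Z_t\ge v^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:D}}

\begin{proof}
Work on the good event, and put $\Psi=\epsilon K+2HS\Gamma\iota$. At each step $h$, the reference bonuses $b_n$ sum to at most $\Psi$. Lemma~\ref{lem:sum} with $F=\bar W$, $\rho=1$ and $w=b_n/H$ gives
\[
\cl{\bar W_h}\le2H\big(\Psi/H+LS/H+7C\big)=O(\Psi).
\]
Thus $\cl{\bar u_h}=O(\Psi)$. By Lemma~\ref{lem:good}(b), both $|\cl{\zeta_h}|$ and $|\cl{\eta_h}|$ are at most
\[
H\sqrt{K\iota}+HC\le\epsilon K+H^2\iota/\epsilon+HC=O(\Psi).
\]

Let $\delta_h^k=V_h^*(x_h^k)-Q_h^*(x_h^k,\bm a_h^k)\ge0$. By Lemma~\ref{lem:opt}, $F=\bar V-V^*$ takes values in $[0,2H]$. It satisfies the recursion of Lemma~\ref{lem:sum} with $w=2\bar u-\delta-\zeta$. Since $\cl{F_1}\ge0$ and $\gamma_j\in[1,2]$,
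\[
\sum_h\cl{\delta_h}\le2\sum_h\big(2\cl{\bar u_h}+|\cl{\zeta_h}|+2HSL+14HC\big),
\]
which is $O(H\Psi)$.

In a clean episode, the Bellman equations telescope to
\[
V_1^*(s_0)-V_1^{\pi_k}(s_0)=\sum_h(\delta_h^k+\eta_h^k).
\]
Faulty episodes contribute at most $HC$ in total. So $R_T=O(H\Psi)$. Since $\epsilon^2K\le H^3SA\iota^3$, this gives
\begin{equation}\label{eq:final}
R_T=O\big(H^4SA\iota^3(1/\epsilon+C)\big).
\end{equation}
If $\epsilon<1/12$, this is the stated bound. Otherwise, $R_T\le HK\le12\sqrt{H^4SAT\iota^3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:E}}

\begin{proof}
Put $\hat C=C$ for the secret schedule and $\hat C=2\nu K+\iota$ for the public one. A \emph{$j$-slot} is an episode with $z_k=j$. Let $\rho(t)$ be the regret in episodes $1,\dots,t$, and let $\rho_j(t)$ be the part incurred in $j$-slots. Let $f_j^k\in[0,H]$ be the suboptimality of the joint policy held by the players' copies $j$ before episode $k$.

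\emph{Step 1: concentration.} With probability at least $1-p/2$, the following hold for all players, all $1\le j\le\Lambda$ and all $t$.
\begin{enumerate}
\item[(i)] $C\le\hat C$, and at most $2^{1-j}\hat C+\iota+2$ of the $j$-slots are selected.
\item[(ii)] The number of $j$-slots up to $t$ is within $\sqrt{K\iota}$ of $2^{-j}t$.
\item[(iii)] $\sum_{k\le t}f_j^k\le2^j\big(\sum_{k\le t,\,z_k=j}f_j^k+H\sqrt{K\iota}\big)$.
\item[(iv)] Over the unselected episodes up to $t$, the player's total reward is within $H\sqrt{K\iota}$ of $\sum V_1^{\pi_k}(s_0)$. The same holds over the unselected $j$-slots.
\end{enumerate}

For (i), recall that for adapted indicators $\chi_k$ with conditional means $\bar\chi_k$, the process $\exp\sum(\chi_k-2\bar\chi_k)$ is a supermartingale. So $\sum\chi_k\le2\sum\bar\chi_k+\iota$ except with probability $e^{-\iota}$. With the secret schedule, a selected episode is a $j$-slot with conditional probability $2^{-j}$. With the public schedule, there are at most $2^{-j}K+1$ such slots, and each episode is selected with conditional probability at most $\nu$.

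Statement (iv) follows from Azuma--Hoeffding, as do (ii) and (iii) for the secret schedule. For the public schedule, (ii) and (iii) hold because the $j$-slots recur with period $2^j$ and $f_j^k$ changes only after a $j$-slot.

\emph{Step 2: the copies.} Regard everything outside copy $j$ as its adversary. Stop its run just before the first $j$-slot that either is the $(C_0+1)$-th selected one or finds some player on a rung above $j$. Extend the run to $K$ episodes by clean ones. This is an instance of Problem D. By \eqref{eq:final}, for large $c'$, with probability at least $1-p/2$ all $\Lambda$ of these runs have regret at most $R_0$. We may also assume $R_0\ge2H\sqrt{K\iota}+HC_0$.

Let $j^*\ge1$ be least with $2^{j^*}\ge4\hat C/C_0$. Then $j^*\le\Lambda$. Put $\omega=2^{j^*}R_1$, so that $H\hat C\le\omega/4$. By (i), at most $C_0$ of the $j$-slots are selected for each $j\ge j^*$.

Call $t$ \emph{safe} if no player is on a rung above $j^*$ while playing episodes $1,\dots,t$. For safe $t$ and $j\ge j^*$,
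\begin{equation}\label{eq:copies}
\rho_j(t)=\sum_{k\le t,\,z_k=j}f_j^k\le R_0 .
\end{equation}

\emph{Step 3: the clocks.} Write $v=V_1^*(s_0)$. By (i), (ii) and (iv), every player has, after episode $t$,
\begin{align*}
|2^jY_j-tv+2^j\rho_j(t)|&\le2^jR_0+\omega/2,\\
|Y-tv+\rho(t)|&\le\omega/2 .
\end{align*}
Use $\rho_j\ge0$ for an upper bound on $X$, and \eqref{eq:copies} with $j=j^*$ for a lower bound. For safe $t$, every player then has
\begin{equation}\label{eq:X}
\rho(t)-4\omega\le X\le\rho(t)+\omega .
\end{equation}

\emph{Step 4: no player passes $j^*$.} Let $t$ be safe. If $\rho$ exceeds $14\omega$ by time $t$, it is at most $15\omega$ when it first does so. At that point \eqref{eq:X} gives $X>10\omega=20\cdot2^{j^*-1}R_1$ for every player. All players are thus on rung $j^*$ in the remaining episodes up to $t$, and all use copy $\max\{z_k,j^*\}$. By \eqref{eq:copies} and (iii), these episodes cost at most
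\[
\Lambda R_0+2^{j^*}\big(R_0+H\sqrt{K\iota}\big)\le3\omega .
\]
In every case $\rho(t)\le18\omega$. Hence $X\le19\omega<20\cdot2^{j^*}R_1$, and $t+1$ is safe.

Since $t=1$ is safe, induction gives $R_T\le18\omega$. As $2^{j^*}\le\max\{2,8\hat C/C_0\}$,
\[
R_T=O\big(\Lambda H^4SA\iota^3(C_0+\hat C)\big).
\]
If $\epsilon<1/12$, the theorem follows from $C_0=O(\iota/\epsilon)$. Otherwise it follows from $R_T\le HK$, as before.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
In $\mu$, the joint action $(0,0)$ has mean $1/2$ and the others have mean $1/4$. The instance $\mu'$ is the same, except that $(1,1)$ has mean $3/4$. Let $\Pr_0$ be the law of the fault-free run on $\mu$. Under $\Pr_0$, each player chooses action $1$ at most $4R$ times in expectation.

A player's \emph{view} consists of its own past actions and the rewards shown to it. Given player $i$'s view, let $\phi_i$ be the probability that it next chooses $1$, and let $\psi_i$ be the $\Pr_0$-probability that the other player $i'$ does. Both are functions of player $i$'s view, which the adversary can evaluate.

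Our adversary uses only past actions, shown rewards and its own coins. Conditional on these, the players' private random seeds remain independent, and each seed is constrained only by its owner's view. The next actions are therefore independent, with probabilities $\phi_1$ and $\phi_2$.

Under $\Pr_0$, given its view and its action $a$, player $i$ sees reward $1$ with probability
\[
m_i(0)=\tfrac12-\tfrac14\psi_i,\qquad m_i(1)=\tfrac14 .
\]
In a clean episode on $\mu'$, given the adversary's information and the action $a$, this probability is
\[
t_i(0)=\tfrac12-\tfrac14\phi_{i'},\qquad t_i(1)=\tfrac14+\tfrac12\phi_{i'} .
\]
Thus $t_i(a)\in[\frac14,\frac34]$ and $|m_i(a)-t_i(a)|\le(\phi_{i'}+\psi_i)/2$.

The adversary selects the episode with probability
\[
\lambda=\min\{1,\,2(\phi_1+\phi_2+\psi_1+\psi_2)\}.
\]
In a selected episode in which player $i$ chooses $a$, it shows that player a Bernoulli reward with mean
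\[
t_i(a)+\big(m_i(a)-t_i(a)\big)/\lambda .
\]
This lies in $[0,1]$: it equals $m_i(a)$ if $\lambda=1$, and is within $1/4$ of $t_i(a)$ if $0<\lambda<1$. If $\lambda=0$, then $m_i=t_i$ already. In all cases player $i$ sees reward $1$ with conditional probability exactly $m_i(a)$.

By induction over episodes, each player's view has the same marginal law as under $\Pr_0$. Each of $\phi_1,\phi_2,\psi_1,\psi_2$ depends on a single view, so its expected sum over episodes is at most $4R$. Hence $\mathbb EC\le32R$. Finally, player $1$ chooses action $0$ at least $K-4R$ times in expectation, and on $\mu'$ each such episode costs at least $1/4$.
\end{proof}

\end{document}
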